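# A Short Proof of Knobbout's Theorem on Teaching and Following in Repeated Games

Claude

*Autonomous unpublished manuscript*

**CONTENTS**

1. Introduction
2. Setting and Definitions
3. Past Research on Teaching and Following
4. A Sequential Teaching-Following Strategy
5. Discussion and Future Research

## 1. INTRODUCTION

### 1.1 Topic description and relevant context

An agent in a repeated game can *teach*, by holding on to an action until the opponent adapts, or *follow*, by adapting to the opponent. Knobbout [5] gave a formal criterion for strategies that do the first and fall back on the second. His algorithm teaches with a variant of Bully and follows with AWESOME.

The main theorem of that thesis [5, Section 6.3.1] says that the algorithm meets the criterion in every finite two-player game whose teacher value is at least its pure minimax value. The teaching phase approaches the teacher value against opponents that learn to answer a constant action at a polynomial rate. The following phase approaches the best response value against every constant action.

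### 1.2 Motivation

The original proof occupies Propositions 3–6 of [5]. For teaching, it solves a worst case with two outcomes, extends it to general games, and adds a monotonicity argument for later rounds. For following, it traces AWESOME through its states. It computes when the equilibrium hypothesis is rejected, when the action changes and when the restart comes, and then converts epochs into rounds. We will see that neither the worst case analysis nor these waiting times are needed.

### 1.3 Objectives and Approach

We prove the theorem for the same algorithm, games, opponents and target values, using no outside result. Teaching comes down to one inequality between entries of the payoff matrix. Following comes down to a count: AWESOME has few runs, each run has few epochs containing a mistake, and each epoch is short. The count also covers a case that the original proof omits, in which the opponent's constant action is its precomputed equilibrium strategy.

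Convergence in self-play is a separate claim of [5] and is not part of the criterion. We discuss it afterwards, and obtain it in general only with an added synchronization rule and a theorem from [1].

### 1.4 Outline of the document

Chapter 2 states the criterion. Chapter 3 describes the two component strategies and the earlier ideas we use. The proof is in Chapter 4, and Chapter 5 discusses its scope.

## 2. SETTING AND DEFINITIONS

### 2.1 Games in normal form

A finite two-player game is repeated forever, with known payoffs and observed actions. Our agent has action set $A$ and payoff function $u$. The opponent has action set $B$ and payoff function $v$. We write

$$u^*(b)=\max_{a}u(a,b),\qquad v^*(a)=\max_{b}v(a,b),\qquad m=|A|,\qquad \mu=\max u-\min u .$$

The average payoffs over the first $t$ rounds are $\bar u_t$ and $\bar v_t$. A *pure strategy* plays the same action in every round. We identify an action with the distribution concentrated on it. The parameters $\epsilon,\delta,\eta$ lie in $(0,1)$.

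**Definition 1.** The *teacher value* and the *pure minimax value* are

$$V_{teacher}=\max_{a}\ \min\{u(a,b): v(a,b)=v^*(a)\},\qquad V'_{Minimax}=\min_b u^*(b).$$

The *teacher action* $a^*$ is a fixed action attaining the first maximum.

**Definition 2.** Let $P$ be a polynomial. A strategy of the opponent is *pure consistent with rate $P$* if, against every pure strategy $a$, for every $\eta$ and every $t\ge P(1/\eta)$, it achieves $\bar v_t\ge v^*(a)-\eta$ with probability at least $1-\eta$.

### 2.2 The criterion

Each strategy $\sigma$ in a target set comes with a target value $V_{BR}(\sigma)$. As in [5, Section 6.1.2 and Propositions 3 and 5], this value is $V_{teacher}$ for the pure consistent opponents and $u^*(b)$ for a pure strategy $b$.

**Definition 3.** A strategy is *targeted optimal* for a set $S$ if for all $\epsilon,\delta$ there is a $\tau$, polynomially bounded in $1/\epsilon$ and $1/\delta$, with the following property. Against every $\sigma\in S$ and for every $t\ge\tau$, we have $\bar u_t\ge V_{BR}(\sigma)-\epsilon$ with probability at least $1-\delta$. The guarantee is *maintained* as long as this inequality holds from round $\tau$ on.

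**Definition 4.** A *sequential teaching-following strategy* for sets $S^p,S^s$ plays a strategy $\sigma^p$ while its guarantee is maintained, and a strategy $\sigma^s$ afterwards, where:

1. $\sigma^p$ is targeted optimal for $S^p$, and $\sigma^s$ is targeted optimal for $S^s$;
2. $\sigma^p\in S^s$ and $\sigma^s\in S^p$ when they are used from the opponent's seat (*self-teachability*);
3. $\min_{\sigma\in S^p}V_{BR}(\sigma)\ge\min_{\sigma\in S^s}V_{BR}(\sigma)$.

This collects Definitions 12–14 of [5]. We write $t\ge\tau$ where [5] has $t>\tau$, which changes the polynomials by at most 1. One may also read Definitions 2 and 3 as asking for a single event on which the inequality holds for all late rounds. Our proofs work under either reading.

## 3. PAST RESEARCH ON TEACHING AND FOLLOWING

Targeted optimality is due to Powers and Shoham [8], and pure consistency weakens the consistency of Fudenberg and Levine [4]. The criterion also appears in the conference paper [6]. We have not seen the proofs given there, so our comparisons refer to the thesis.

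### 3.1 Bully

Bully, by Littman and Stone [7], repeats the action that pays most if the opponent best-responds to it. Repeating $a^*$ is the variant that expects ties to be broken against us.

**Discussion.** The idea behind our Proposition 1 is standard: every failure to best-respond costs the learner a fixed amount, so failures must be rare. Deng, Schneider and Sivan use it against no-regret learners [2, proof of Theorem 4], and Fudenberg and Levine count such failures in their work on reputation [3]. Schipper [9] gives related teaching results. We state the idea as a pointwise inequality, with the constant $\kappa$ found in [5].

### 3.2 AWESOME

AWESOME, by Conitzer and Sandholm [1], fixes a Nash equilibrium $(\pi,\rho)$ of the stage game. It also fixes a *schedule* of epoch lengths $N_k$ and positive tolerances $e_k,s_k$. Put $\theta_k=2\max(|A|,|B|)\,\mu\, s_{k+1}$, and let $\|\cdot\|$ be the maximum norm.

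We call the play between restarts a *run*. Each run begins in *equilibrium mode* with $\phi=\pi$, and its epochs are numbered $k=1,2,\dots$. In epoch $k$ the agent plays $\phi$ for $N_k$ rounds. It records the empirical distributions $x_k$ of its own actions and $y_k$ of the opponent's, and then updates as follows.

- **Equilibrium mode.** If $\|x_k-\pi\|\le e_k$ and $\|y_k-\rho\|\le e_k$, nothing changes. Otherwise the agent makes a *draw*: $\phi$ becomes a uniformly random action, and the rest of the run is in adaptive mode.
- **Adaptive mode.** If a best response to $y_k$ earns more than $u(\phi,y_k)+\theta_k$ against $y_k$, it replaces $\phi$. The agent restarts if epoch $k-1$ was also adaptive and $\|x_k-x_{k-1}\|>s_k$ or $\|y_k-y_{k-1}\|>s_k$.

Thus a run contains at most one draw. The schedule of [5] is

$$e_k=s_k=\frac1k,\qquad N_k=\left\lceil\frac{(|A|+|B|)\,k^2}{1-2^{-1/k^2}}\right\rceil .$$

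Since $z/2\le 1-2^{-z}\le z$ on $[0,1]$, it satisfies

$$e_k\to0,\qquad s_k\to0,\qquad N_k=\Theta(k^4).\tag{1}$$

We assume only (1). In particular, it does not matter how one fills in the epoch numbered 0 in the pseudocode of [5].

**Discussion.** The observation that a lucky draw can end the restarts comes from [1, proof of Theorem 2] and is also used in [5]. Our contribution is to combine it with a count of the epochs that contain mistakes, so that we never need to bound the duration of a run.

## 4. A SEQUENTIAL TEACHING-FOLLOWING STRATEGY

### 4.1 The Teaching Strategy

Let $D=V_{teacher}-\min_b u(a^*,b)$. If $D=0$, put $\kappa=1$. Otherwise some $b$ is not a best response to $a^*$, and we put $\kappa=\gamma/D$, where $\gamma$ is the least positive value of $v^*(a^*)-v(a^*,b)$.

**Proposition 1.** *Suppose we repeat $a^*$ against an opponent that is pure consistent with rate $P$. For $t\ge P\big(\max(\frac1\delta,\frac1{\kappa\epsilon})\big)$, we have $\bar u_t\ge V_{teacher}-\epsilon$ with probability at least $1-\delta$.*

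*Proof.* Every $b\in B$ satisfies

$$\kappa\,\big(V_{teacher}-u(a^*,b)\big)\le v^*(a^*)-v(a^*,b).$$

Indeed, the right side is nonnegative. If the left side is positive, then $b$ is not a best response to $a^*$, so the right side is at least $\gamma=\kappa D$.

Averaging over the rounds gives $\kappa(V_{teacher}-\bar u_t)\le v^*(a^*)-\bar v_t$ for every history and every $t$. Now apply Definition 2 with $\eta=\min(\delta,\kappa\epsilon)$. □

### 4.2 The Following Strategy

**Proposition 2.** *For every game, equilibrium $(\pi,\rho)$ and schedule satisfying (1), there is a constant $C$ with the following property. For every pure strategy $b$ and every $\delta$, with probability at least $1-\delta$, AWESOME playing against $b$ achieves*

$$\bar u_t\ \ge\ u^*(b)-C\,\big(1+\ln\tfrac1\delta\big)\,t^{-1/5}\qquad\text{for all }t\ge1 .$$

*Proof.* We have $y_k=b$ in every epoch. Call an epoch *bad* if the agent plays some action in it that is not a best response to $b$.

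*There are few runs.* A run cannot end before its draw. Whatever happened earlier, the draw is a best response to $b$ with probability at least $1/m$. In that case $\phi$ is never replaced, both empirical distributions stay constant, and the run never ends. So for $r=\lceil m\ln\frac1\delta\rceil$, the probability of more than $r$ runs is at most $(1-1/m)^r\le\delta$.

*Each run has few bad epochs.* The game is finite, so we can choose $K$ such that for all $k\ge K$:

- $e_k$ is below every nonzero value of $\|b-\rho\|$, $b\in B$;
- $\theta_k$ is below every nonzero value of $u^*(b)-u(a,b)$, $a\in A$, $b\in B$.

Consider an epoch $k\ge K$ that does not end with a draw. In equilibrium mode, the test was passed. Hence $\rho=b$, and $\phi=\pi$ uses only best responses to $b$. In adaptive mode, the update leaves an action within $\theta_k$ of optimal, which is therefore a best response. Either way, epoch $k+1$ of this run, if there is one, is not bad. So a run has at most $K+1$ bad epochs: the first $K$, and the one after its draw.

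*Each epoch is short.* If epoch $k$ of some run has begun by round $t$, then $t\ge1+N_1+\dots+N_{k-1}=\Omega(k^5)$. As $N_k=O(k^4)$, we get $N_k\le c\,t^{4/5}$, where $c$ depends only on the schedule.

Thus, when there are at most $r$ runs, bad epochs occupy at most $r(K+1)c\,t^{4/5}$ of the first $t$ rounds, for every $t$. These rounds pay at least $u^*(b)-\mu$, and all others pay $u^*(b)$. Since $r\le m(1+\ln\frac1\delta)$, we can take $C=\mu m(K+1)c$. □

### 4.3 The algorithm

The following is Algorithm 3 of [5].

> **Algorithm 1.** Input: $\epsilon$, $\delta$ and a polynomial $P$.
>
> 1. Set $t\leftarrow0$ and $T\leftarrow P\big(\max(\frac1\delta,\frac1{\kappa\epsilon})\big)$.
> 2. While $t<T$ or $\bar u_t\ge V_{teacher}-\epsilon$: play $a^*$ and increase $t$ by 1.
> 3. Play AWESOME forever.

As [5] notes, self-teachability requires that the teaching phase is not too short. To make this explicit, let $C\ge1$ be a constant for which Proposition 2 holds from both seats, and put $P_0(z)=C^5z^{10}$.

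**Proposition 3 (main theorem).** *Let the game satisfy $V_{teacher}\ge V'_{Minimax}$, let the schedule satisfy (1), and let $P$ be any polynomial with $P\ge P_0$ on $[1,\infty)$. Let $S^p$ be the pure consistent strategies with rate $P$ and $S^s$ the pure strategies, with the target values of Section 2.2. Then Algorithm 1 is a sequential teaching-following strategy for $S^p,S^s$.*

*Proof.* By Proposition 1, repeating $a^*$ is targeted optimal for $S^p$ with $\tau=T$. Step 2 ends exactly when this guarantee is no longer maintained. By Proposition 2, AWESOME is targeted optimal for $S^s$ with

$$\tau=\left(\frac{C(1+\ln\frac1\delta)}{\epsilon}\right)^{5}\le\left(\frac{C}{\epsilon\delta}\right)^{5}.$$

Setting both parameters in this bound equal to $\eta$ shows that AWESOME is pure consistent with rate $P_0$, so it lies in $S^p$. Repeating a teacher action is a pure strategy, so it lies in $S^s$. Finally, condition 3 of Definition 4 is the hypothesis $V_{teacher}\ge V'_{Minimax}$. □

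Every pure consistent opponent with a polynomial rate belongs to $S^p$ for a large enough $P$.

## 5. DISCUSSION AND FUTURE RESEARCH

### 5.1 Discussion

**Comparison with the original bounds.** Our teaching time is that of [5]. Our following time has the same order, $((1+\ln\frac1\delta)/\epsilon)^5$, as the one obtained from its Propositions 4 and 5. The proof there waits $\lceil1/d\rceil$ epochs for the draw, where $d=\|b-\rho\|$, and so needs $d>0$. If $d=0$ and $\pi$ is mixed, the agent's own sampling can cause a draw arbitrarily late. Proposition 2 includes this case.

**The cost of failed teaching.** Proposition 2 counts rounds from the start of AWESOME. Against a pure strategy, the payoff in step 2 is constant, so the switch comes after round $\lceil T\rceil$ or never. If it comes, counting from the start of the game adds at most $\mu\lceil T\rceil/t$ to the error, and the time bound stays polynomial.

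**The target value.** Using $V_{teacher}$ as the target against pure consistent opponents is a convention of [5]. Some of these opponents can be exploited further. In the game of [5, Figure 6.3], alternating Top and Bottom keeps fictitious play at Right and earns $3.5$ on average, whereas $V_{teacher}=3$.

**Claims outside the criterion.** The thesis makes two further claims. Its Proposition 8, on opponents that become stationary, appeals directly to the loop condition and to [1], and we have nothing to add to it.

Its Proposition 7 asserts convergence to an equilibrium in self-play. An outcome counts as an equilibrium there if it is feasible and *enforceable*, meaning that each player gets at least its minimax value. When both players follow, the proof invokes this result:

> [1, Theorem 3]: Copies of AWESOME that start together, with the same equilibrium and the same valid schedule, converge to a Nash equilibrium of the stage game with probability 1.

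Here a schedule is *valid* if $e_k$ and $s_k$ decrease to 0, $N_k\to\infty$, and the product $\prod_k\big(1-(|A|+|B|)/(N_kz_k^2)\big)$ has positive factors and a positive value for both $z_k=e_k$ and $z_k=s_{k+1}$. The lengths $N_k$ of Section 3.2 with $e_k=s_{k+1}=1/k$ give an example.

The two players may stop teaching in different rounds, however, and the cited theorem does not cover that case. We do not settle it for the unmodified algorithm. It can be avoided by a *synchronization rule*: restart AWESOME once, right after the first round by which each player has used two different actions. The rule never fires while we teach or against a pure strategy, so Propositions 1–3 are unaffected.

**Proposition 4.** *Let both players use Algorithm 1 with $T>0$ and the synchronization rule, sharing an equilibrium and a valid schedule that satisfies (1). Suppose that for each player $V_{teacher}\ge V'_{Minimax}$, and that none of its payoffs lies in $[V_{teacher}-\epsilon,V_{teacher})$. Then with probability 1 the average payoffs converge to a feasible and enforceable pair.*

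*Proof.* A limit of average payoffs is feasible. A payoff is enforceable if it is a best response value or is at least the player's teacher value. At least one of the following cases occurs.

1. *Neither player stops teaching.* Each receives a constant payoff of at least $V_{teacher}-\epsilon$, and hence of at least $V_{teacher}$.
2. *One player follows, while the other plays its teacher action forever.* The follower's play coincides with that of AWESOME against a pure strategy. By the proof of Proposition 2, it almost surely has a last run, in which $\phi$ is eventually fixed and uses only best responses. The follower then gets a best response value, and the other player gets at least its teacher value.
3. *Both players use two different actions.* Then both are following, and the rule restarts them together. By the cited theorem they converge to a stage equilibrium.

In cases 2 and 3, the average payoffs converge to the limiting expected payoffs by the strong law of large numbers for bounded martingale differences. □

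Without the rule, this argument still applies unless both players stop teaching and do so in different rounds.

### 5.2 Future Research

It would be good to know whether Proposition 4 holds without the synchronization rule. The thesis also asks whether AWESOME is targeted optimal against all stationary mixed strategies. Counting runs and epochs may help there, but $y_k$ is then random, and its error would have to be controlled.
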